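# The Local-Nonglobal Minimizer on a Sphere as the Global Minimizer of a Spectral Abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quadratic function with symmetric Hessian $G$ and linear term $g$ has at most one local-nonglobal minimizer on the sphere $\|s\|=\Delta$. We show that this point, divided by $\Delta^2$, is the unique global minimizer of the spectral abscissa of $-(G+gy^T)$ on the ball $\|y\|\le 1/\Delta$. If $(G,g)$ is controllable, the second problem has exactly one local minimizer for every $\Delta$, even when the first has no local-nonglobal one, and we give an algorithm for it. More generally, for symmetric $G$, placing the spectrum with least $\|y\|$ in a closed convex region symmetric about the real axis is a problem with exactly one local minimizer, whenever it is feasible. Finally, if $G$ is allowed to be nonsymmetric, the largest possible number of linearly stable solutions of the Lagrange equations in dimension $n\ge2$ is exactly $2\lceil n/2\rceil$.

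## 1. Introduction

Let $G\in\mathbb R^{n\times n}$ be symmetric, $g\in\mathbb R^n$, $\Delta>0$, and $\|\cdot\|=\|\cdot\|_2$. Our starting point is

$$\text{Minimize } \tfrac12 s^TGs+g^Ts\quad \text{s.t. } \|s\|=\Delta. \tag{1.1}$$

Every local minimizer satisfies, for some real $\mu$,

$$(G+\mu I)s+g=0,\qquad \|s\|=\Delta, \tag{1.2}$$

and it is global exactly when $G+\mu I$ is positive semidefinite [6, 12].

Martínez [9] proved that there is at most one local-nonglobal (LNG) minimizer. It is now known that this point satisfies the second order sufficient condition [1, 17], has the second smallest stationary value [16], and can be computed from an eigenvalue problem [13]. These results select it from among the solutions of (1.2). We ask a different question. *Is the LNG minimizer the global solution of another problem, and what becomes of it when $\Delta$ is too small for it to exist?*

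For $y\in\mathbb R^n$ define

$$f_y(\nu)=\det(\nu I+G+gy^T),\qquad \alpha(y)=\max\{\operatorname{Re}\nu \mid f_y(\nu)=0\}.$$

Thus $-\alpha(y)$ is the decay rate of the system $\dot x=-Gx-gu$ under the feedback $u=y^Tx$. The best feedback of bounded gain solves

$$\text{Minimize } \alpha(y)\quad\text{s.t. } \|y\|\le 1/\Delta. \tag{1.3}$$

**Proposition 1.1.** *If $s$ is an LNG minimizer of (1.1), then $s/\Delta^2$ is the unique global solution of (1.3). If $s$ is a global minimizer of (1.1), then $s/\Delta^2$ maximizes $\alpha$ on the same ball. In both cases $\alpha(s/\Delta^2)$ is the multiplier of $s$.*

So the two local minimizers of (1.1) are the two extremes of one function. The statement about the maximum is close to the classical formula for a stability radius [7]. The statement about the minimum leads to three further results.

(a) *Continuation of the LNG minimizer.* Assume that $(G,g)$ is controllable:

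$$g,Gg,\dots,G^{n-1}g \text{ are linearly independent.} \tag{C}$$

In general $\alpha$ is neither convex nor locally Lipschitz. Nevertheless, for symmetric $G$, problem (1.3) has exactly one local minimizer (Theorem 2.4). As $\Delta$ decreases, the multiplicity of the rightmost zero of the optimal $f_y$ rises from $1$ to $n$ in unit steps. The LNG minimizer is the case of multiplicity one.

(b) *Pole placement with least gain.* Let $\Omega\subset\mathbb C$ be closed, convex and symmetric about the real axis, for instance a half-plane or a disc. For symmetric $G$, the problem

$$\text{Minimize } \|y\|\quad\text{s.t. all zeros of } f_y \text{ lie in }\Omega \tag{1.4}$$

has exactly one local minimizer if it is feasible (Theorem 2.3). Under (C) it is solved by polynomially many linear algebra computations.

Mehrmann and Xu [10] studied the choice of poles in a region and gave formulas and bounds for the gain. Blondel, Gürbüzbalaban, Megretski and Overton [2] minimized the root abscissa under one affine constraint on the coefficients. In (1.3) the coefficients range over an ellipsoid. For general systems, stabilization with interval bounds on the gains is NP-hard [3], and so is single-input output feedback stabilization [8]. We know of no earlier global solution of (1.3) or (1.4) for symmetric $G$.

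(c) *Nonsymmetric matrices.* For arbitrary $G$, (1.2) describes the equilibria of the field $-(Gs+g)$ projected on the sphere. Linearly stable equilibria take the place of local minimizers. At most one of them has $\det(G+\mu I)<0$, so the uniqueness of the LNG solution does not need symmetry. However, for $n\ge2$ the sharp bound on their total number is $2\lceil n/2\rceil$ instead of $2$ (Theorem 4.1). Mean numbers of equilibria of random nongradient fields on spheres were studied in [5].

Section 2 proves Proposition 1.1 and the uniqueness theorems. Section 3 gives the algorithm, and Section 4 treats nonsymmetric matrices.

## 2. Local Minimizers of the Spectral Abscissa on a Ball

Through Theorem 2.1(i), $G$ may be any real square matrix. Let $P_m$ be the space of real polynomials of degree at most $m$, with $P_{-1}=\{0\}$. Put $p=f_0$ and $r(\nu)=-\operatorname{adj}(\nu I+G)g$. Then

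$$f_y=p-y^Tr. \tag{2.1}$$

The polynomial $y^Tr$ vanishes identically exactly when $y$ is orthogonal to all the vectors $G^ig$. Hence (C) holds if and only if the components of $r$ form a basis of $P_{n-1}$. Equivalently, $y\mapsto f_y$ is an affine bijection onto the real monic polynomials of degree $n$.

For a solution $(s,\mu)$ of (1.2), let the columns of $W$ be an orthonormal basis of $s^\perp$, and put

$$B=W^T(G+\mu I)W,\qquad y_s=s/\Delta^2 .$$

The linearization at $s$ of the projected field in (c) is $-B$. We call the solution *stable* if all eigenvalues of $B$ have positive real part.

For symmetric $G$, a point $s$ is an LNG minimizer if and only if it solves (1.2) with $B$ positive definite and $G+\mu I$ not positive semidefinite ([17]; [1, Theorems 2.18 and 2.21]). By interlacing, this says that the solution is stable and $p(\mu)<0$.

**Lemma 2.1.** *If $(s,\mu)$ solves (1.2), then*

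$$f_y(\mu)=p(\mu)(1-y^Ts)\quad\text{for all } y, \tag{2.2}$$

$$f_{y_s}(\nu)=(\nu-\mu)\det\big(B+(\nu-\mu)I\big). \tag{2.3}$$

*In particular, the solution is stable if and only if $\mu$ is a simple zero of $f_{y_s}$ and all other zeros have smaller real part.*

**Proof.** By (1.2), $G+\mu I+gy^T=(G+\mu I)(I-sy^T)$, which gives (2.2). Moreover, $(G+gy_s^T)s=-\mu s$ and $y_s^TW=0$. So $G+gy_s^T$ is block triangular in the basis $(s/\Delta,W)$, with diagonal blocks $-\mu$ and $W^TGW$. This gives (2.3). □

The next theorem contains Proposition 1.1.

**Theorem 2.1.** *(i) For any real $G$, if $(s,\mu)$ is stable and $p(\mu)<0$, then $y_s$ is the unique global solution of (1.3) and $\alpha(y_s)=\mu$. Hence there is at most one such solution.*

*(ii) If $G$ is symmetric and $s$ is a global minimizer of (1.1), then $\alpha(y)\le\alpha(y_s)=\mu$ whenever $\|y\|\le1/\Delta$.*

**Proof.** In both cases (2.3) gives $\alpha(y_s)=\mu$.

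(i) If $\|y\|\le1/\Delta$ and $y\ne y_s$, then $y^Ts<1$. By (2.2), $f_y(\mu)<0$. Since $f_y$ is monic, it has a real zero greater than $\mu$.

(ii) Let $\operatorname{Re}\nu>\mu$. Every eigenvalue $\lambda$ of $G$ satisfies $|\lambda+\nu|>\lambda+\mu\ge0$. So the vector

$$x=-(G+\nu I)^{-1}g=(G+\nu I)^{-1}(G+\mu I)s$$

has norm less than $\Delta$. Therefore $f_y(\nu)=p(\nu)(1-y^Tx)\ne0$. □

Now let $G$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_i$. Put $c_i=v_i^Tg$. Condition (C) says that the $\lambda_i$ are distinct and all $c_i\ne0$. By (2.1), $f_y(-\lambda_i)=c_i\,p'(-\lambda_i)\,v_i^Ty$. Thus, under (C), we have the familiar type of gain formula (cf. [10])

$$\|y\|^2=\sum_{i=1}^n\frac{f_y(-\lambda_i)^2}{c_i^2\,p'(-\lambda_i)^2}. \tag{2.4}$$

This turns (1.4) into an extremal problem for polynomials. Fix $N\ge1$ and a form

$$\langle u,v\rangle=\sum_i\omega_i\,u(z_i)v(z_i),\qquad \|u\|_\omega=\langle u,u\rangle^{1/2}.$$

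The sum is finite, the $z_i$ are distinct real numbers, $\omega_i\ge0$, and at least $N$ weights are positive. The form is then positive definite on $P_{N-1}$. The following is a standard fact about orthogonal polynomials [14].

**Lemma 2.2.** *Let $d$ be real and monic of degree $k\le N$, and $V=d\,P_{N-1-k}$. Exactly one monic multiple $F$ of $d$ of degree $N$ is orthogonal to $V$, and it is the unique such multiple of least norm. If $k<N$, the zeros of $h=F/d$ are real and simple. The smallest and largest of them are the minimum and maximum of $\langle\nu u,u\rangle/\langle u,u\rangle$ on $V\setminus\{0\}$.*

**Proof.** The first assertion is linear least squares. For $u\in V$ put $Ju=\nu u-c(u)F$, where $c(u)$ is the coefficient of $\nu^{N-1}$ in $u$. Then $J$ maps $V$ into $V$, and $\langle Ju,v\rangle=\langle\nu u,v\rangle$ for $v\in V$. So $J$ is self-adjoint. After division by $d$, $J$ is multiplication by $\nu$ modulo $h$. Hence $h$ is both its characteristic and its minimal polynomial, and the rest follows. □

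**Theorem 2.2.** *Let $\Omega\subset\mathbb C$ be nonempty, closed, convex and symmetric about the real axis. Let $M(\Omega)$ be the set of real monic polynomials of degree $N$ with all zeros in $\Omega$. Then $\|\cdot\|_\omega$ has exactly one local minimizer on $M(\Omega)$, and all its zeros are real.*

**Proof.** A global minimizer exists, because $M(\Omega)$ is nonempty and closed and $\|\cdot\|_\omega$ is coercive on the monic polynomials of degree $N$. Let $f$ be any local minimizer.

We first use Fejér's device [4] of moving zeros toward the nodes. Suppose that $f=((\nu-\xi)^2+\eta^2)e$ with $\eta>0$. Decreasing $\eta$ keeps the zeros in $\Omega$. It also strictly decreases the norm, since $\|e\|_\omega>0$. So all zeros of $f$ are real.

Let $a\le b$ be the endpoints, possibly infinite, of the interval $\Omega\cap\mathbb R$. If $a=b$ we are done, so assume $a<b$.

Suppose that $f=(\nu-\xi)^2e$ with $a<\xi<b$. For small $\varepsilon>0$, $f-\varepsilon e\in M(\Omega)$. This polynomial has smaller norm, since $\langle f,e\rangle=\|(\nu-\xi)e\|_\omega^2>0$. So the zeros in $(a,b)$ are simple. Write

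$$f=(\nu-a)^j(\nu-b)^kh,\qquad\text{all zeros of } h \text{ in }(a,b), \tag{2.5}$$

where $j=0$ if $a=-\infty$, and $k=0$ if $b=\infty$. Small real monic perturbations of $h$ are feasible, so

$$f\perp V_{jk}:=(\nu-a)^j(\nu-b)^kP_{N-1-j-k}. \tag{2.6}$$

Moving one zero inward from an endpoint is also feasible. This gives

$$\Big\langle f,\frac f{\nu-a}\Big\rangle\le0\ \text{ if } j\ge1,\qquad \Big\langle f,\frac f{\nu-b}\Big\rangle\ge0\ \text{ if } k\ge1. \tag{2.7}$$

Call a monic polynomial of degree $N$ *critical* for the interval if it satisfies (2.5)–(2.7). It remains to show that two critical polynomials $f,\tilde f$, with exponents $(j,k)$ and $(\tilde j,\tilde k)$, coincide. After interchanging them if necessary, there are two cases.

*Case 1: $j\le\tilde j$ and $k\le\tilde k$.* If $k<\tilde k$, then $u=\tilde f/(\nu-b)$ is a nonzero element of $V_{jk}$, and $\langle(\nu-b)u,u\rangle\ge0$ by (2.7). By Lemma 2.2, $h$ has a zero in $[b,\infty)$, contrary to (2.5). The inequality $j<\tilde j$ is excluded in the same way. So the exponents agree, and $f=\tilde f$ by Lemma 2.2.

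For a half-line only Case 1 can occur. Thus, *for every degree and every form as above, a critical polynomial for a half-line is the unique global minimizer for that half-line.*

*Case 2: $j<\tilde j$ and $k>\tilde k$.* Put $d=(\nu-a)^j(\nu-b)^{\tilde k}$ and replace the weights by $\omega_i\,d(z_i)^2$. At least $N-\deg d$ of the new weights are positive. For the new form and the degree $N-\deg d$, conditions (2.5)–(2.7) show that

- $f/d$ is critical for $(-\infty,b]$;
- $\tilde f/d$ is critical for $[a,\infty)$.

These polynomials are different, and the zeros of both lie in both half-lines. Hence each has strictly smaller norm than the other, which is impossible. □

**Theorem 2.3.** *Let $G$ be symmetric and $\Omega$ as in Theorem 2.2. If (1.4) is feasible, it has exactly one local minimizer $y$, and all zeros of $f_y$ are real.*

**Proof.** Under (C), apply Theorem 2.2 with $N=n$ and the form given by (2.4).

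In general, let $\mathcal K$ be the span of the vectors $G^ig$. With respect to $\mathcal K\oplus\mathcal K^\perp$, the matrix $G+gy^T$ is block triangular. Its second diagonal block is the restriction of $G$ to $\mathcal K^\perp$. Its first block depends only on the projection of $y$ on $\mathcal K$. So every local minimizer lies in $\mathcal K$ and is a local minimizer of the problem restricted to $\mathcal K$. There (C) holds, unless $\mathcal K=\{0\}$, which is a trivial case. A global minimizer exists because the feasible set is closed. □

**Remark.** Symmetry of $G$ cannot be omitted. Let $n\ge3$, assume (C), and let $\Omega$ be the closed left half-plane. The polynomials $\nu^{n-3}(\nu+1)(\nu^2+1)$ and $\nu^{n-3}(\nu+3)(\nu^2+3)$ belong to $M(\Omega)$, but their average does not. So the feasible set of (1.4) is closed and not convex. By Motzkin's theorem, some point $y_0$ has two nearest points in it. Problem (1.4) for the matrix $G+gy_0^T$ then has two global solutions.

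For the rest of the section, $G$ is symmetric, (C) holds, $N=n$, and the form is given by (2.4). Let $F_{k,t}$ and $V_k(t)$ be the polynomial and the space of Lemma 2.2 for $d=(\nu-t)^k$. For $k<n$, let $\theta_k(t)$ be the largest zero of $F_{k,t}/(\nu-t)^k$. Note that $F_{0,t}=p$.

**Lemma 2.3.** *There are numbers $-\lambda_1=t_0>t_1>\dots>t_{n-1}$ such that $\theta_k(t)-t$ has the sign of $t_k-t$. Moreover, $F_{k,t_k}=F_{k+1,t_k}$.*

**Proof.** The coefficients of $F_{k,t}/(\nu-t)^k$ solve a nonsingular linear system depending smoothly on $t$. Since $\theta_k(t)$ is a simple zero, it is smooth in $t$. By Lemma 2.2 it lies in $[-\lambda_n,-\lambda_1]$. So $\theta_k(t)-t$ is positive for very negative $t$ and negative for large $t$.

Let $\theta_k(\tau)=\tau$. Write $F_{k,\tau}=(\nu-\tau)^{k+1}e$, where all zeros of $e$ are less than $\tau$. Put $u_t=(\nu-t)^ke\in V_k(t)$. By Lemma 2.2,

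$$R(t):=\frac{\langle(\nu-t)u_t,u_t\rangle}{\langle u_t,u_t\rangle}\le\theta_k(t)-t.$$

Both sides vanish at $\tau$, because $(\nu-\tau)u_\tau=F_{k,\tau}\perp V_k(\tau)$. Hence their derivatives agree there. The numerator of $R$ is $\sum_i\omega_i(z_i-t)^{2k+1}e(z_i)^2$, so $R'(\tau)=-(2k+1)$. Thus $\theta_k(t)-t$ has negative derivative at every zero, and so it has exactly one zero, $t_k$.

The polynomial $F_{k,t_k}$ is divisible by $(\nu-t_k)^{k+1}$ and orthogonal to $V_{k+1}(t_k)$. Hence it equals $F_{k+1,t_k}$. If $k+1<n$, then $\theta_{k+1}(t_k)$ is the largest zero of $e$, which is less than $t_k$. Therefore $t_{k+1}<t_k$. □

Put $t_{-1}=\infty$ and $t_n=-\infty$. Let $y(t)$ be the solution of (1.4) for $\Omega=\{\operatorname{Re}\nu\le t\}$, and let $\rho(t)=\|y(t)\|$. By (2.5)–(2.7) and Lemma 2.2, $f_{y(t)}=F_{k,t}$, where $\theta_k(t)<t$ if $k<n$, and $\theta_{k-1}(t)\ge t$ if $k\ge1$. In other words,

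$$f_{y(t)}=F_{k,t}\qquad\text{for } t_k<t\le t_{k-1}. \tag{2.8}$$

By Lemma 2.3, $y(t)$ is continuous, and it vanishes for $t\ge t_0$. For $t\le t_0$ we have $\alpha(y(t))=t$. If $t<t'\le t_0$, then $y(t)$ is feasible for $t'$ and differs from $y(t')$, so $\rho(t)>\rho(t')$. Also, $\rho(t)\to\infty$ as $t\to-\infty$, since $\alpha$ is bounded on bounded sets. Therefore the numbers $\Delta_k=1/\rho(t_k)$, $1\le k<n$, satisfy

$$\Delta_0:=\infty>\Delta_1>\dots>\Delta_{n-1}>\Delta_n:=0 .$$

**Theorem 2.4.** *Let $G$ be symmetric, assume (C), and let $\Delta>0$.*

*(i) Problem (1.3) has exactly one local minimizer. It is $y(t)$, where $t$ is the unique solution of $\rho(t)=1/\Delta$. The optimal value is $t$.*

*(ii) All zeros of $f_{y(t)}$ are real. The largest has multiplicity $k$ if and only if $\Delta_k<\Delta\le\Delta_{k-1}$, and the others are simple.*

*(iii) Problem (1.1) has an LNG minimizer if and only if $\Delta>\Delta_1$. It is then $\Delta^2y(t)$, and its multiplier is $t$.*

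**Proof.** A global minimizer exists by compactness. Let $y$ be any local minimizer and put $t=\alpha(y)$.

Every $\tilde y$ close enough to $y$ with $\alpha(\tilde y)\le t$ satisfies $\|\tilde y\|\ge1/\Delta$. Otherwise, for small $\varepsilon>0$, the vector corresponding to the polynomial $f_{\tilde y}(\nu+\varepsilon)$ would be feasible, close to $y$, and of abscissa less than $t$. Taking $\tilde y=y$ gives $\|y\|=1/\Delta$. So $y$ is a local minimizer of the norm on $\{\alpha\le t\}$, and $y=y(t)$ by Theorem 2.3. This proves (i). Part (ii) follows from (2.8) and Lemma 2.2.

If an LNG minimizer exists, Theorem 2.1 and Lemma 2.1 give $k=1$. Conversely, let $k=1$. Then $y(t)\neq0$ is the point of least norm on the hyperplane $\{y \mid f_y(t)=0\}$. Hence $p(t)\ne0$, and the hyperplane is $\{y \mid y^Ts=1\}$ with $s=-(G+tI)^{-1}g$. Thus $y(t)=s/\|s\|^2$ and $\|s\|=\Delta$. By Lemma 2.1, $(s,t)$ is stable. Since $t<-\lambda_1$, $s$ is an LNG minimizer. □

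**Example.** Let $G=\operatorname{Diag}(-1,1)$ and $g=(1,1)^T$. Then $t_1=0$ and $\Delta_1=\sqrt2$. For $\Delta\le\sqrt2$ there is no LNG minimizer, and the solution of (1.3) is

$$y=\tfrac12\big((1-t)^2,\,-(1+t)^2\big)^T,\qquad t=-\Big(\sqrt{8+2/\Delta^2}-3\Big)^{1/2}.$$

## 3. An Algorithm for Finding the Minimizer of the Abscissa

To compute $y(t)$ we place one zero at $t$ at a time, by the orthogonal deflation used in Schur methods for pole assignment (cf. [15]). We stop as soon as the reduced matrix passes a second order test like the one for (1.1).

**Algorithm 3.1.** Given $t$, set $k=0$, $y_0=0$, $Z_0=I$, $G_0=G$, $g_0=g$.

Step 1. If $k=n$ or $G_k+tI$ is positive definite, stop.

Step 2. Find a unit vector $w$ and a scalar $\eta$ with $(G_k+tI)w+\eta g_k=0$. Let the columns of $W$ be an orthonormal basis of $w^\perp$.

Step 3. Set

$$y_{k+1}=y_k+\eta Z_kw,\quad Z_{k+1}=Z_kW,\quad G_{k+1}=W^TG_kW,\quad g_{k+1}=W^Tg_k.$$

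Increase $k$ by one and go to Step 1.

**Theorem 3.1.** *If $G$ is symmetric and (C) holds, Algorithm 3.1 is well defined and stops with $y_k=y(t)$.*

**Proof.** Consider the first pass. The homogeneous system in Step 2 has more unknowns than equations. A nonzero solution has $w\ne0$, because $g\ne0$. For $y=\eta w+Wy'$ we have $(G+gy^T)w=-tw$, and so

$$f_y(\nu)=(\nu-t)\det(\nu I+G_1+g_1y'^T).$$

By (C), the last determinant is an injective affine function of $y'$. By dimension, it ranges over all monic polynomials of degree $n-1$. Hence $(G_1,g_1)$ again satisfies (C).

By induction, the vectors $y$ for which $(\nu-t)^k$ divides $f_y$ are exactly those of the form $y_k+Z_ky'$. For them,

$$f_y(\nu)=(\nu-t)^k\det(\nu I+G_k+g_ky'^T).$$

Since $Z_k^Ty_k=0$, the norm is least at $y'=0$. Therefore $f_{y_k}=F_{k,t}$ and, for $k<n$, $\theta_k(t)=-\lambda_{\min}(G_k)$. By Lemma 2.3, the algorithm stops at the first $k$ with $t>t_k$. Now apply (2.8). □

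**Remark.** In exact arithmetic there are at most $n$ passes, each costing $O(n^3)$ operations. The zeros of $f_y$ add up to $-\operatorname{tr}G-y^Tg$, so the optimal value of (1.3) lies in

$$\big[-(\operatorname{tr}G+\|g\|/\Delta)/n,\ -\lambda_1\big].$$

It is found by bisection on the monotone equation $\rho(t)=1/\Delta$.

The same deflation solves (1.4) under (C) for any $\Omega$ as in Theorem 2.2. For each pair $(j,k)$ with $j+k\le n$, perform Steps 2–3 with $j$ shifts at $a$ and $k$ shifts at $b$, omitting infinite endpoints. By (2.5)–(2.6), the solution is the feasible vector of least norm among these $O(n^2)$ candidates.

## 4. Application to Nonsymmetric Matrices

Here $G$ is an arbitrary real matrix. Rescaling $s$ and $g$, we take $\Delta=1$, so that $y_s=s$.

Assume (C) and define

$$K(\mu,\nu)=p(\mu)p(\nu)-r(\mu)^Tr(\nu),\qquad \Phi(\mu)=K(\mu,\mu). \tag{4.1}$$

The vector $r(\mu)$ never vanishes, since its components span $P_{n-1}$. A solution of (1.2) satisfies $r(\mu)=p(\mu)s$. Hence the solutions correspond one to one to the real zeros of the monic polynomial $\Phi$, of degree $2n$, and $p(\mu)\ne0$ at each of them. By (2.1) and (2.3), at a solution,

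$$K(\mu,\nu)=p(\mu)f_s(\nu),\qquad \Phi'(\mu)=2p(\mu)\det B. \tag{4.2}$$

For symmetric $G$, the second formula is a form of the determinant identity in [9]. By Lemma 2.1, *the stable solutions correspond to the real $\mu$ such that $\mu$ is a simple zero of $K(\mu,\cdot)$ and all other zeros have smaller real part.*

**Lemma 4.1.** *Let $K(\mu,\nu)$ be a real symmetric polynomial of degree at most $n$ in each variable. Assume that its coefficient matrix has one positive and $n$ negative eigenvalues, and that the coefficient of $\mu^n\nu^n$ is positive. Then a positive multiple of $K$ has the form (4.1) for some $(G,g)$ satisfying (C).*

**Proof.** Normalize the coefficient of $\mu^n\nu^n$ to $1$, and let $p(\nu)$ be the coefficient of $\mu^n$. The polynomial $p(\mu)p(\nu)-K(\mu,\nu)$ has degree at most $n-1$ in each variable. Its coefficient matrix is the negative of a Schur complement, and is positive definite by the inertia assumption. So this polynomial equals $r(\mu)^Tr(\nu)$, where the components of $r$ are a basis of $P_{n-1}$.

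Define $G$ and $g$ by $\nu r(\nu)=-Gr(\nu)-g\,p(\nu)$. Then $-G^T$ represents multiplication by $\nu$ modulo $p$. Thus $\det(\nu I+G)=p(\nu)$ and $r=-\operatorname{adj}(\nu I+G)g$. □

**Theorem 4.1.** *Let $n\ge2$. For every real $G$ and $g$, system (1.2) has at most $2\lceil n/2\rceil$ stable solutions. The bound is attained for every such $n$.*

**Proof.** We first prove the bound. Any finite set of stable solutions persists under small perturbations of $(G,g)$, so we may assume (C).

By Theorem 2.1, at most one stable solution has $p(\mu)<0$. By (4.2), the others have $\Phi'(\mu)>0$. Since $\Phi$ is positive near $-\infty$, there is a further zero of $\Phi$ before the first of these and between any two of them. So there are at most $n$ of them, and the total is at most $n+1$.

If the total is $n+1$, then $\Phi$ has $2n$ simple real zeros. The projected field then has exactly $2n$ zeros, all nondegenerate. If $n$ is even, the sphere has Euler characteristic zero. By the Poincaré–Hopf theorem [11], exactly $n$ zeros have $\det B>0$. This is a contradiction, and the bound follows.

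To attain the bound, we perturb a polynomial $K$ that vanishes on the whole diagonal. Put $m=\lfloor n/2\rfloor$ and

$$Q_j(\nu)=(\nu+1)^2+j^2,\qquad \chi=Q_1\cdots Q_m .$$

Let $\sigma(\nu)\in\mathbb R^{2m}$ have the components

$$\frac{(\nu+1)^2-j^2}{\sqrt m\,Q_j(\nu)},\qquad \frac{2j(\nu+1)}{\sqrt m\,Q_j(\nu)},\qquad j=1,\dots,m.$$

Direct calculation gives

$$K_0(\mu,\nu):=\chi(\mu)\chi(\nu)\big(1-\sigma(\mu)^T\sigma(\nu)\big)=\frac2m(\mu-\nu)^2\chi(\mu)\chi(\nu)\sum_{j=1}^m\frac{j^2}{Q_j(\mu)Q_j(\nu)}. \tag{4.3}$$

By partial fractions, $\chi,\chi\sigma_1,\dots,\chi\sigma_{2m}$ is a basis of $P_{2m}$. In this basis $K_0$ has the matrix $D=\operatorname{Diag}(1,-1,\dots,-1)$.

For real $\mu$, (4.3) shows that $K_0(\mu,\nu)=(\nu-\mu)^2e(\nu)$, where $e$ has degree $2m-2$ and is positive on $\mathbb R$. As a function of $(\nu+1)^2$, the sum in (4.3) has a zero between any two consecutive poles $-j^2$. Hence all zeros of $e$ have real part $-1$.

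Let $\Psi(\mu)=\mu(\mu-1)\cdots(\mu-2n+1)$. We take $K=K_*+\varepsilon L$ with $\varepsilon>0$ small. Here $L$ is symmetric, has degree at most $n$ in each variable, and satisfies $L(\mu,\mu)=\Psi(\mu)$. The choices are as follows.

(a) If $n=2m$, let $K_*=K_0$ and let $L$ be any such polynomial. By continuity, $K$ has the inertia required in Lemma 4.1.

(b) If $n=2m+1$, let $K_*=\mu\nu K_0$ and $\gamma=-\Psi'(0)/(2\chi(0))>0$. Then $\Psi(\mu)+2\gamma\mu\chi(\mu)$ is divisible by $\mu^2$. Choose a symmetric $L_1$, of degree at most $n-1$ in each variable, such that $L_1(\mu,\mu)$ is the quotient. Put

$$L=\mu\nu L_1-\gamma\big(\mu\chi(\mu)+\nu\chi(\nu)\big).$$

In the basis $1,\nu\chi,\nu\chi\sigma_1,\dots,\nu\chi\sigma_{2m}$ of $P_n$, the matrix of $K$ is

$$\begin{pmatrix}0&-\varepsilon\gamma e_1^T\\-\varepsilon\gamma e_1&D+O(\varepsilon)\end{pmatrix},$$

where $e_1$ is the first coordinate vector. The Schur complement of the lower block is $-\varepsilon^2\gamma^2(1+O(\varepsilon))<0$. So the inertia is again as required.

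In both cases $K(\mu,\mu)=\varepsilon\Psi(\mu)$. The coefficient of $\mu^n\nu^n$ is therefore $\varepsilon>0$, and Lemma 4.1 applies.

Fix $\mu\in\{1,3,\dots,2n-1\}$, so that $\Psi(\mu)=0$ and $\Psi'(\mu)>0$. As $\varepsilon\to0$, the polynomial $H(\nu)=K(\mu,\nu)/(\nu-\mu)$ tends to $K_*(\mu,\nu)/(\nu-\mu)$. The limit has degree $n-1$. It has a simple zero at $\mu$, with positive slope, and its other zeros have real part at most $0$.

For small $\varepsilon$, therefore, $H$ is increasing near $\mu$ and has one real zero there, while its other zeros have real part less than $1/2$. Since $H(\mu)=\varepsilon\Psi'(\mu)/2>0$, the zero near $\mu$ lies to the left of $\mu$. So $\mu$ defines a stable solution, and we obtain $n$ of them.

In case (b) we also have $K(0,\nu)=-\varepsilon\gamma\,\nu\chi(\nu)$, whose zeros are $0$ and $-1\pm j\sqrt{-1}$, $j=1,\dots,m$. Hence $\mu=0$ defines one more stable solution. □
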